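# The Proximal Complexity of the Saddle Value for Strongly Convex-Strongly Concave Problems with a Given Coupling Operator

Claude

*Autonomous unpublished manuscript*

## Abstract

Ouyang showed that function values produced by the alternating proximal mapping method converge linearly to the saddle value of $\langle Kx,y\rangle+g(x)-h(y)$ when $g$ and $h$ are strongly convex. The rate depends on $K$ only through $\|K\|$.

We determine, for every individual operator $K$ and up to absolute constants, how many proximal calls a deterministic method needs to compute this value. Let $s_1\ge s_2\ge\cdots$ be the singular values of $K/\sqrt{\mu\nu}$, where $\mu,\nu$ are the moduli of strong convexity and $s_1\geq1$. Let $n$ be the largest index with $s_n\ge n$. Relative accuracy $\varepsilon$ takes $\Theta\big(\sum_{j\le n}\log\frac{s_j}{n\varepsilon}\big)$ calls, and so does the same accuracy in the duality gap. The optimal linear rate is therefore $e^{-\Theta(1/n)}$, which can be arbitrarily faster than the classical one. The method attaining it needs no spectral information. The lower bound holds even when $K$ is known and all step sizes are allowed. Randomization can improve the exponent of the rate by at most a factor of order $\log(2n)$.

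**2020 Mathematics Subject Classification:** Primary 90C25, 90C60; Secondary 47H05, 90C47.

**Keywords:** Saddle Value, Proximity Mapping, Singular Values, Oracle Complexity, Linear Convergence

## 1 Introduction

Let $\mathcal H_1$ and $\mathcal H_2$ be real Hilbert spaces, and let $K:\mathcal H_1\to\mathcal H_2$ be bounded and linear. Its singular values are $s_j(K):=\inf\{\|K-T\|:\operatorname{rank}T<j\}$. We do not assume that $K$ is compact. For proper lower semicontinuous functions $g$ on $\mathcal H_1$ and $h$ on $\mathcal H_2$, put
$$f(x,y):=\langle Kx,y\rangle+g(x)-h(y).$$

**Assumption 1.1.** The numbers $\mu,\nu,R$ are positive, and $\|K\|\ge\sqrt{\mu\nu}$.

- The function $g$ is $\mu$-strongly convex and $h$ is $\nu$-strongly convex.
- The unique saddle-point $z^*=(x^*,y^*)$ of $f$ satisfies $\mu\|x^*\|^2+\nu\|y^*\|^2\le R^2$.

We call such a pair $(g,h)$ *admissible*. We want to know how hard it is to compute the *saddle value* $f^*:=f(x^*,y^*)$ when $g$ and $h$ are accessible through their proximity mappings.

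In one *call*, a method chooses $\phi\in\{g,h\}$, a point $\bar x$ and a step size $\tau\ge0$. It receives $x=\operatorname{Prox}_{\tau\phi}\bar x$ and $\phi(x)$, where $x=\bar x$ if $\tau=0$. The method may know $K,\mu,\nu,R$ and may do any computation between calls. We consider the least number of calls that suffices, for every admissible pair, for each of three tasks.

- $N_{\rm val}(\varepsilon)$: a deterministic method returns a number within $\varepsilon R^2$ of $f^*$.
- $N_{\rm rand}(\varepsilon)$: a randomized method does so with probability at least $2/3$.
- $N_{\rm gap}(\varepsilon)$: a deterministic method returns $(x,y)\in\operatorname{dom}g\times\operatorname{dom}h$ with $\operatorname{Gap}(x,y):=\sup f(x,\cdot)-\inf f(\cdot,y)\le\varepsilon R^2$.

The answers are expressed through
$$s_j:=\frac{s_j(K)}{\sqrt{\mu\nu}},\qquad n:=\max\{j:s_j\ge j\},\qquad D:=\sum_{j=1}^n\log\frac{s_j}{n},\qquad \mathcal N(\varepsilon):=n\log\frac1\varepsilon+D .$$
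Our main results are the following.

1. For every $K$ and every $\varepsilon\in(0,1/2]$, both $N_{\rm val}(\varepsilon)$ and $N_{\rm gap}(\varepsilon)$ lie between two absolute multiples of $\mathcal N(\varepsilon)$ (Theorem 6.1). The upper bound is attained by function values at convex combinations of proximal points. The method uses $K$ only through $O(\mathcal N(\varepsilon))$ products with $K$ and $K^*$ (Corollary 3.1). Its linear rate is also optimal for the distance to $z^*$ (Corollary 6.1).

2. For $\varepsilon\le10^{-7}$, randomized methods need $\Omega\big(n+n\log(1/\varepsilon)/\log(2n)\big)$ calls (Theorem 6.1).

3. If $s_j(K)\asymp j^{-p}$, then the classical count $s_1\log(1/\varepsilon)$ drops to $s_1^{1/(1+p)}\log(1/\varepsilon)$. Without strong convexity, the classical error $N^{-1}$ after $N$ calls drops to $N^{-1-p}$, which is optimal also for randomized methods (Corollary 6.2).

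These results count calls. Between calls, our method solves two convex programs exactly, and their size grows with the number of iterations. We have not optimized the constants. We do not know whether the factor $\log(2n)$ in the randomized bound can be removed.

### 1.1 Related work

Our starting point is [12], which adds linear convergence of function values to the convergence of iterates known from Chambolle and Pock [3]. With tuned parameters, both papers give the rate $1-\Theta(1/s_1)$.

Zhang, Hong and Zhang [18] proved that this rate is optimal for the worst operator of a given norm. Their $g$ and $h$ are explicit quadratics, so the difficulty disappears when $K$ is known. Woodworth and Srebro [17] proved lower bounds in which the difficulty lies in the proximity mappings. In both works the dimension grows with the number of calls. For a given $K$ this is not possible, since only about $n$ directions are strongly coupled. The main task in our lower bound is to reuse these directions indefinitely while losing only a constant factor in accuracy per $n$ calls.

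The closest upper bound we know is due to Karmarkar, O'Carroll and Sidford [7, Theorem 1.5]. They solve composite games on Euclidean unit balls with $O((\|K\|_{S_p}/\varepsilon)^{p/(1+p)})$ products, where $\|\cdot\|_{S_p}$ is the Schatten norm. Their composite term is known explicitly, and their subproblems contain a low-rank part of $K$. Their result therefore does not bound the number of evaluations of $\operatorname{Prox}_g$ and $\operatorname{Prox}_h$. Gladin et al. [6] treat a low-dimensional block by running an accelerated method inside a cutting-plane method, which multiplies the two costs; see also [5]. In our bound the costs add.

We borrow several ideas. The separating hyperplane in Lemma 2.1 is the one used in modified projection and forward-backward methods [13, 16]. Lemma 2.2 is a dimension-free version of the method of inscribed ellipsoids [15], with a potential similar to that of confidence-weighted learning [4]. Our output weights form an accuracy certificate in the sense of [9]. Resisting oracles restarted in nested regions go back to Nemirovski and Yudin [10]. Lemma 5.2 follows the use of rotational invariance, small eigenvalues and rank testing in matrix-vector lower bounds [2, 14].

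### 1.2 Notation

We write $\mathcal H:=\mathcal H_1\times\mathcal H_2$ and $S(x,y):=(K^*y,-Kx)$, so that $S^*=-S$. For a positive semidefinite $\Sigma$, we put $\|v\|_\Sigma:=\langle v,\Sigma v\rangle^{1/2}$. Logarithms are natural unless a base is shown, and $t_+:=\max\{t,0\}$. For convex analysis we refer to [1], and for Wishart matrices to [8].

### 1.3 Outline

Section 2 collects the tools. Section 3 presents the method and its linear convergence. Sections 4 and 5 prove the deterministic and the randomized lower bounds. Section 6 combines them.

## 2 Preliminaries

Replace $x$ by $\sqrt\mu\,x/R$, $y$ by $\sqrt\nu\,y/R$ and $f$ by $f/R^2$. This preserves calls and the numbers $s_j$. Unless stated otherwise, we therefore assume that $\mu=\nu=R=1$.

For $z=(x,y)\in\operatorname{dom}g\times\operatorname{dom}h$,
$$|f(z)-f^*|\le\operatorname{Gap}(z)\qquad\text{and}\qquad\tfrac12\|z-z^*\|^2\le\operatorname{Gap}(z).\tag{2.1}$$
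The first inequality holds because $f(z)$ and $f^*$ both lie between $\inf f(\cdot,y)$ and $\sup f(x,\cdot)$. The second follows from $f(x,y^*)-f(x^*,y)\ge\frac12\|z-z^*\|^2$; see [12, Lemma 2.1].

### 2.1 One Proximal Step

Let $m$ be a positive integer. For $z=(x,y)\in\mathcal H$, define
$$\begin{gathered}w:=\Big(\operatorname{Prox}_{g/m}\big(x-\tfrac1mK^*y\big),\ \operatorname{Prox}_{h/m}\big(y+\tfrac1mKx\big)\Big),\\ a:=(m\operatorname{Id}-S)(z-w),\qquad\psi(u):=\langle a,w-u\rangle-\tfrac12\|w-u\|^2.\end{gathered}\tag{2.2}$$
Formally, $w$ is one step of the scheme in [11, 12] with extrapolation parameters $\alpha=0$ and $\beta=-1$. Our step size $1/m$ may be far larger than $1/\|K\|$.

**Lemma 2.1.** *The following hold.*

1. *For $u=(u_1,u_2)\in\operatorname{dom}g\times\operatorname{dom}h$, we have $f(w_1,u_2)-f(u_1,w_2)\le\psi(u)$. In particular, $\psi(z^*)\ge0$.*
2. *For $u\in\mathcal H$, we have $\langle a,z-u\rangle\ge m\|z-w\|^2+\psi(u)$.*
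3. *Let $m\ge n$. There is an operator $0\prec T\preceq\operatorname{Id}$, depending only on $K$ and $m$, with $\operatorname{rank}(\operatorname{Id}-T)\le2n$ and $-\log\det T\le4D$, such that*
$$\psi(u)\ge\delta>0\quad\Longrightarrow\quad\langle a,z-u\rangle\ge\sqrt{\tfrac{4\delta}{5m}}\,\|a\|_T .$$

*Proof.* (1): Put $\Gamma(x,y):=g(x)+h(y)$. Then $a-Sw=m(z-w)-Sz\in\partial\Gamma(w)$. Since $\langle Sw,w\rangle=0$, the left side of the claim equals $\Gamma(w)-\Gamma(u)+\langle Sw,w-u\rangle$. Now use the strong convexity of $\Gamma$.

(2): Since $S$ is skew, $\langle a,z-w\rangle=m\|z-w\|^2$. Add $\langle a,w-u\rangle\ge\psi(u)$.

(3): Define $T:=\min\{\operatorname{Id},\,5(\operatorname{Id}+S^*S/m^2)^{-1}\}$ by functional calculus. We have $S^*S=\operatorname{diag}(K^*K,KK^*)$ and $s_{n+1}<n+1\le2m$. Hence the spectrum of $S^*S$ above $4m^2$ consists of the numbers $s_j^2>4m^2$, each taken twice, and these all have $j\le n$. This gives the bound on the rank. The bound on the determinant follows from $(1+s_j^2/m^2)/5\le s_j^2/n^2$ for $j\le n$.

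Finally,
$$\|z-w\|^2=\langle a,(m^2\operatorname{Id}+S^*S)^{-1}a\rangle\ge\frac{\|a\|_T^2}{5m^2},$$
and (2) gives $\langle a,z-u\rangle\ge2\sqrt{m\delta}\,\|z-w\|$. ∎

### 2.2 Inscribed Ellipsoids in Hilbert Spaces

Let $P$ be a finite system of inequalities $\langle a_i,u\rangle\le b_i$, let $o\in\mathcal H$, and let $\rho>0$. Take a finite-dimensional subspace $V$ containing $o$ and all $a_i$. A pair $(c,\Sigma)$, with $c\in V$ and $\Sigma\succ0$ on $V$, *fits in* $P$ if $\langle a_i,c\rangle+\|a_i\|_\Sigma\le b_i$ for all $i$. With $\omega(t):=t-1-\log t$, set
$$W(P,o,\rho):=\min\Big\{\frac{\|c-o\|^2}{3\rho}+\operatorname{tr}\omega(\Sigma/\rho):\ (c,\Sigma)\text{ fits in }P\Big\}.\tag{2.3}$$
This is a convex program in $(c,\Sigma^{1/2})$ with compact sublevel sets. It is feasible if $P$ has a strictly feasible point, and we put $W:=+\infty$ if it is infeasible. The component $c$ of a minimizer is called a *center* of $(P,o,\rho)$.

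A minimizer, extended by $\rho\operatorname{Id}$, remains a minimizer when $V$ is enlarged. Indeed, projecting $c$ onto $V$ and compressing $\Sigma$ to $V$ preserves the constraints, and by Fischer's determinant inequality it does not increase the objective. In each proof we may therefore use one space $V$ containing all the vectors involved.

**Lemma 2.2.** *Let $c_0$ be a center of $(P,o,\rho)$, let $a\neq0$, and let $P'$ be $P$ together with $\langle a,u-c_0\rangle\le0$. Then $W(P',o,\rho)\ge W(P,o,\rho)+\frac18$.*

*Proof.* We may assume that $o=0$, $\rho=1$ and $W(P',0,1)<\infty$. Let $(c_0,\Sigma_0)$ and $(c_1,\Sigma_1)$ be minimizers for $P$ and $P'$, with values $W_0$ and $W_1$. Put
$$\bar c:=\frac{c_0+c_1}2,\quad e:=\frac{c_1-c_0}2,\quad A:=\frac{\Sigma_0+\Sigma_1}2,\quad M:=\Sigma_0^{1/2}\big(\Sigma_0^{-1/2}\Sigma_1\Sigma_0^{-1/2}\big)^{1/2}\Sigma_0^{1/2}.$$
Then $(\det M)^2=\det\Sigma_0\det\Sigma_1$. By the Cauchy-Schwarz inequality, $\|v\|_M^2\le\|v\|_{\Sigma_0}\|v\|_{\Sigma_1}\le\|v\|_A^2$. Define
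$$\Sigma:=\tfrac34M+\tfrac14A+\tfrac13\,e\otimes e\ \succeq\ M.$$

We first show that $(\bar c,\Sigma)$ fits in $P$. Given $v$, write $\|v\|_{\Sigma_0}=p-q$, $\|v\|_{\Sigma_1}=p+q$ and $t=\langle v,e\rangle$. Then
$$\|v\|_\Sigma^2\le p^2-\tfrac12q^2+\tfrac13t^2=p^2+(t+q)^2-\tfrac16(2t+3q)^2\le(p+|t+q|)^2.$$
Hence $\langle v,\bar c\rangle+\|v\|_\Sigma\le\max_{i=0,1}\big(\langle v,c_i\rangle+\|v\|_{\Sigma_i}\big)$, which proves the claim.

Put $r_i:=\|a\|_{\Sigma_i}$. The new inequality gives $|\langle a,e\rangle|\ge r_1/2$. Since $\Sigma\succeq M$,
$$\frac{\det\Sigma}{\det M}\ge\frac{\|a\|_\Sigma^2}{\|a\|_M^2}\ge\frac34+\frac{r_0^2/8+5r_1^2/24}{r_0r_1}\ge\frac34+\sqrt{\frac5{48}}>\exp\frac1{16}.$$
Moreover, $\frac13\|\bar c\|^2+\operatorname{tr}\Sigma$ is at most the average of the two numbers $\frac13\|c_i\|^2+\operatorname{tr}\Sigma_i$. Testing (2.3) with $(\bar c,\Sigma)$ gives $W_0\le\frac12(W_0+W_1)-\frac1{16}$. ∎

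**Lemma 2.3.** *Let $0\prec T\preceq\operatorname{Id}$ with $\operatorname{rank}(\operatorname{Id}-T)\le r$, and suppose that $(u,4\rho T)$ fits in $P$. Then, for every $o,o'\in\mathcal H$,*

1. *$W(P,o,\rho)\le\|u-o\|^2/(3\rho)-\log\det T$;*
2. *$W(P,o,\rho)\le W(P,o',\rho/2)+4r+\big(\|u-o\|^2+\|o'-o\|^2\big)/(3\rho)$.*

*Proof.* Let $V$ also contain the range of $\operatorname{Id}-T$. For (1), test (2.3) with $(u,\rho T)$.

For (2), let $(c,\Sigma)$ be a minimizer for $(P,o',\rho/2)$. Averaging the constraints shows that $\big(\frac{c+u}2,\frac14\Sigma+\rho T\big)$ fits in $P$. So does $\big(\frac{c+u}2,\Sigma'\big)$, where $\Sigma':=\min\{\frac14\Sigma+\rho T,\rho\operatorname{Id}\}$.

Let $t_i$ and $t_i'$ be the increasingly ordered eigenvalues of $2\Sigma/\rho$ and $\Sigma'/\rho$. At most $r$ of the $t_i'$ differ from $1$. Each of these satisfies $t_i/8\le t_i'<1$, so
$$\omega(t_i')\le\log8-\log t_i\le4+\omega(t_i).$$
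It remains to note that $\|\frac{c+u}2-o\|^2\le\|c-o'\|^2+\|o'-o\|^2+\|u-o\|^2$. ∎

### 2.3 Diagonal Compressions of the Coupling Operator

**Lemma 2.4.** *Suppose that $0<\kappa_j<s_{4j}$ for $1\le j\le k$. Then there are orthonormal systems $(e_j)_{j\le k}$ in $\mathcal H_1$ and $(e_j')_{j\le k}$ in $\mathcal H_2$ with $\langle Ke_j,e_j'\rangle=\kappa_j$ and $\langle Ke_i,e_j'\rangle=0$ for $i\ne j$.*

*Proof.* Suppose that the first $j-1$ pairs are chosen. Let $E:=\{e_i,K^*e_i':i<j\}^\perp$ and $E':=\{e_i',Ke_i:i<j\}^\perp$. The compression $K':=P_{E'}KP_E$ differs from $K$ by an operator of rank at most $4(j-1)$. Hence $s_2(K')>\kappa_j$. In particular, $\dim E'\ge2$ and some unit vector $e_j\in E$ satisfies $\|K'e_j\|>\kappa_j$. Choose a unit vector $e_j'\in E'$ with $\langle K'e_j,e_j'\rangle=\kappa_j$. ∎

## 3 Linear Convergence of Function Values and Iteration Points

Fix a positive integer $m$, and put $\delta_l:=2^{-l}$ and $\rho_l:=\delta_l/(5m)$ for $l\geq0$. Suppose that $z^0,\dots,z^{k-1}$ have been chosen, and let $w^i,a^i,\psi_i$ be given by (2.2) with $z=z^i$. Let $P_k$ be the system $\langle a^i,u-z^i\rangle\le0$, $i<k$. Set
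$$\Delta_0:=+\infty,\qquad\Delta_k:=\max_{u\in\mathcal H}\ \min_{i<k}\psi_i(u)\quad(k\ge1),$$
and let $u^k$ be the maximizer. The function $\min_{i<k}\psi_i$ is $1$-strongly concave and nonnegative at $z^*$. Therefore
$$\|u^k-z^*\|^2\le2\Delta_k.\tag{3.1}$$
The optimality condition at $u^k$ provides weights $t_i\ge0$ with sum $1$ and $\max_u\sum_{i<k}t_i\psi_i(u)=\Delta_k$. Put $\hat z_k:=\sum_{i<k}t_iw^i$. By Lemma 2.1(1) and Jensen's inequality,
$$\operatorname{Gap}(\hat z_k)\le\Delta_k.\tag{3.2}$$

If $\Delta_k=0$, then $\hat z_k=z^*$ and we stop. Otherwise, let $l_k$ be the least $l\ge0$ with $\Delta_k>\delta_l$. Put $o_0:=0$. For $1\le l\le l_k$, put $o_l:=u^j$, where $j$ is the first index with $\Delta_j\le\delta_{l-1}$. The method takes
$$z^k:=\text{a center of }(P_k,o_{l_k},\rho_{l_k}).\tag{3.3}$$
Thus $z^0=0$. For $k\geq 1$, the point $u^k$ is strictly feasible for $P_k$ by Lemma 2.1(2), so (3.3) is well defined for every $m$. An iteration uses two calls and two products with each of $K$ and $K^*$.

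**Theorem 3.1.** *Let $m\ge n$ and $\varepsilon\in(0,1/2]$. If $k>160m+32D+392m\lceil\log_2(1/\varepsilon)\rceil$ and the method has not stopped earlier, then $\Delta_k\le\varepsilon$. Consequently,*
$$\operatorname{Gap}(\hat z_k)\le\varepsilon,\qquad|f(\hat z_k)-f^*|\le\varepsilon,\qquad\|\hat z_k-z^*\|^2\le2\varepsilon.$$

*Proof.* Write $W_l(k):=W(P_k,o_l,\rho_l)$. By (3.1) and $\|z^*\|\le1$, we have $\|o_l-z^*\|^2\le4\delta_l$ whenever $o_l$ is defined.

Suppose that $\Delta_k>\delta_l$. Put $u:=z^*+\frac{\delta_l}{\Delta_k}(u^k-z^*)$, or $u:=z^*$ if $k=0$. By concavity, $\psi_i(u)\ge\delta_l$ for $i<k$. Hence $(u,4\rho_lT)$ fits in $P_k$ by Lemma 2.1(3). By (3.1), $\|u-z^*\|^2\le2\delta_l$. So both $\|u-o_l\|^2$ and $\|o_{l+1}-o_l\|^2$ are at most $12\delta_l=60m\rho_l$. Whenever the terms are defined, Lemma 2.3 gives
$$W_l(k)\le20m+4D,\qquad W_l(k)\le W_{l+1}(k)+48m.\tag{3.4}$$

Now suppose that $\Delta_{k+1}>0$, which implies $a^k\ne0$. We claim that
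$$W_{l_{k+1}}(k+1)\ge W_{l_k}(k)+\tfrac18-49m\,(l_{k+1}-l_k).$$
If $l_{k+1}=l_k$, this is Lemma 2.2. Otherwise, use $W_{l_{k+1}}(k+1)\ge W_{l_{k+1}}(k)$ and apply the second inequality of (3.4) for $l_k\le l<l_{k+1}$.

Since $l_0=0$ and $W_0(0)=0$, summation and the first inequality of (3.4) give
$$k/8\le20m+4D+49m\,l_k\qquad\text{whenever }\Delta_k>0.$$
If $\Delta_k>\varepsilon$, then $l_k\le\lceil\log_2(1/\varepsilon)\rceil$, contrary to the choice of $k$. The remaining claims follow from (3.2) and (2.1). ∎

**Corollary 3.1.** *Let $\varepsilon\in(0,1/2]$. Without knowing $n$ or any $s_j$, one can find $\hat z$ with $\operatorname{Gap}(\hat z)\le\varepsilon$, together with $f(\hat z)$, using $O(\mathcal N(\varepsilon))$ calls and products with $K$ and $K^*$.*

*Proof.* Put $\ell:=\lceil\log_2(1/\varepsilon)\rceil$. For $m=1,2,4,\dots$, run the method for at most $600m\ell$ iterations, and stop as soon as $\Delta_k\le\varepsilon$. By (3.2), this test is valid for every $m$. By Theorem 3.1, it succeeds once $m\ge\max\{n,D/\ell\}$. The total number of iterations is at most $2400\max\{n\ell,D\}$. Two more calls and one product give $f(\hat z)$. ∎

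## 4 Lower Bounds for Deterministic Methods

In this section we assume that $n\ge10^{10}$. Let $I$ be the largest integer with $10^{10}\,2^I\le n$. For $0\le i\le I$, put
$$m_i:=2^i,\qquad\lambda_i:=s_{100m_i}\ge n,\qquad\eta_i:=m_i/\lambda_i\le\theta:=1/100.$$

### 4.1 A Model Problem

Let $V:=V_0\oplus\dots\oplus V_I$, where $V_i:=\mathbf R^{6m_i}$. In this section $z=(x,u)$ denotes a point of $V\times V$. Define a quadratic form $Q$ and a diagonal operator $M$ by
$$Q(z):=\frac12\sum_i\big(\eta_i\|x_i\|^2+\eta_i^{-1}\|u_i\|^2\big),\qquad\|z\|_M^2:=\sum_i\eta_i\big(\|x_i\|^2+m_i^{-2}\|u_i\|^2\big).$$

Apply Lemma 2.4 to the sequence in which $\kappa_i:=\sqrt{\lambda_i^2-1}$ is repeated $12m_i$ times, for $i=0,\dots,I$. This is allowed because $\kappa_i<s_{96m_i}$. Discard half of the vectors $e_j'$ in each group. This identifies $V\times V$ with a subspace of $\mathcal H_1$, and $V$ with a subspace of $\mathcal H_2$, in such a way that $\langle K(x,u),y\rangle=\sum_i\kappa_i\langle u_i,y_i\rangle$.

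Fix $\sigma>0$, and put $Jz:=\sigma\big((\sqrt{\eta_i}\,x_i)_i,(\sqrt{\eta_i}\,u_i/m_i)_i\big)$. To a convex function $\varphi:V\times V\to\mathbf R$ we associate
$$g(Jz):=\sigma^2\varphi(z)+\tfrac12\|Jz\|^2,\qquad h(y):=\tfrac12\|y\|^2,$$
both extended by $+\infty$ outside the two subspaces. Then $\max_yf(Jz,y)=\sigma^2(\varphi+Q)(z)$. If $z^\circ$ minimizes $\varphi+Q$, then
$$f^*=\sigma^2(\varphi+Q)(z^\circ),\qquad\|x^*\|^2+\|y^*\|^2=2\sigma^2Q(z^\circ).\tag{4.1}$$
Calls to $h$ carry no information. By completing the square, a call to $g$ can be answered from one *model call* $(\bar z,\tau)$ with $\tau\geq0$. A model call returns the minimizer $z$ of $\tau\varphi+\frac12\|\cdot-\bar z\|_M^2$ and the value $\varphi(z)$.

We construct $\varphi$ while answering the calls. A *point* is a pair $(z,\gamma)$ with $\gamma\in\mathbf R$, its *height*. A *minorant* is a pair $(q,\beta)$, which stands for the affine function $\langle q,\cdot\rangle-\beta$. They are *compatible* if $\langle q,z\rangle\le\gamma+\beta$. A *record* consists of a point and a minorant with $\langle q,z\rangle=\gamma+\beta$.

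Each answer is stored as a record with $\tau q=M(\bar z-z)$. A list of records is *consistent* if each of its points is compatible with each of its minorants. The maximum of the minorants is then a convex function that reproduces all the answers.

### 4.2 One Round of the Resisting Oracle

For finite families $\mathcal A,\mathcal B$ in $V$, put
$$|x|_{\mathcal A}:=\max\Big\{\|x\|,\max_{a\in\mathcal A}|\langle a,x\rangle|\Big\},\qquad|u|_{\mathcal B}:=\max_{b\in\mathcal B}|\langle b,u\rangle|,$$
where an empty maximum is $0$. A consistent list is *$m$-open* if there are such families with
$$\|a\|^2\le m,\qquad\|b\|\le1,\qquad\frac1m\sum_{a\in\mathcal A}\|a\|^2+\sum_{b\in\mathcal B}\|b\|^2\le m,\tag{4.2}$$
for which the following holds.

> **(O)** If $|x|_{\mathcal A}\le8$ and $|u|_{\mathcal B}\le2$, then the point $((x,u),-1)$ is compatible with all recorded minorants, and the minorant $((u,x),-1)$ is compatible with all recorded points.

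In particular, the answers so far allow both $\varphi(0)\le-1$ and $\varphi\ge1$. The empty list is $m$-open, and an $m$-open list is $m'$-open for every $m'\ge m$.

Fix $i$, write $m:=m_i$ and $\eta:=\eta_i$, and start from an $m$-open list. A *round in $V_i$* answers $m$ calls. After seeing call $t$, the oracle chooses a direction $w_t$ by the next lemma.

**Lemma 4.1.** *One can successively choose orthogonal vectors $w_1,\dots,w_m\in V_i$ such that*
$$\|w_t\|^2=m,\qquad|w_t|_{\mathcal B}\le1,\qquad|\xi_t|_{\mathcal A}\le2,\quad\text{where }\xi_t:=\frac1m\sum_{r\le t}w_r .$$
*In addition, $w_t$ can satisfy any $2t-1$ homogeneous linear equations that are specified at step $t$.*

*Proof.* By the trace bound in (4.2), there is a subspace $E\subseteq V_i$ of codimension at most $m$ on which
$$\frac1m\sum_{a}\langle a,\xi\rangle^2+\sum_{b}\langle b,\xi\rangle^2\le\|\xi\|^2.\tag{4.3}$$
We choose every $w_t$ in $E$. Since $\|\xi_{t-1}\|\le1$, at most $m$ vectors $a\in\mathcal A$ satisfy $|\langle a,\xi_{t-1}\rangle|>1$. Let $E'\subseteq E$ consist of the vectors that are orthogonal to these $a$ and to $w_1,\dots,w_{t-1}$, and that satisfy the given equations. Then $\dim E'\ge6m-2m-(3t-2)\ge m$.

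Consider the polyhedron $\{w\in E':|w|_{\mathcal B}\le1\}$. It is either unbounded or has a vertex. At a vertex, $|\langle b,w\rangle|=1$ for at least $m$ vectors $b$, so $\|w\|^2\ge m$ by (4.3). In both cases, scaling down gives $w_t$ in the polyhedron with $\|w_t\|^2=m$.

If $|\langle a,\xi_{t-1}\rangle|>1$, then $\langle a,\xi_t\rangle=\langle a,\xi_{t-1}\rangle$. Otherwise, $|\langle a,\xi_t\rangle|\le1+\|a\|\|w_t\|/m\le2$. ∎

Let $C_t:=\{x:|x|_{\mathcal A}\le7,\ \langle w_r,x\rangle\ge2\text{ for }r\le t\}$. This set contains $3\xi_t$. Define a set $F_t$ of points and a set $G_t$ of minorants by
$$\begin{aligned}F_t&:=\{((x,u),\,7\|u\|-1):x\in C_t,\ \|u\|\le1\},\\ G_t&:=\{((\alpha,p),\,7\|\alpha\|-1):p\in C_t,\ \|\alpha\|\le1\}.\end{aligned}$$
The sets $F_t$ and $G_t$ are not compatible with each other. Nevertheless, the oracle can give an answer that is compatible with each of them.

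**Lemma 4.2.** *The $m$ calls can be answered so that the list stays consistent, the $t$-th new minorant is compatible with $F_t$, and the $t$-th new point is compatible with $G_t$.*

*Proof.* Let $(z_r,\gamma_r;q_r,\beta_r)$, $r<t$, be the earlier records of this round, and let $(\bar z,\tau)$ be call $t$. Choose $w=w_t$ by Lemma 4.1 so that $e:=(w/m,w)$ and $e':=(w,w/m)$ satisfy
$$\langle e',\bar z\rangle=0,\qquad\langle e,q_r\rangle=\langle e',z_r\rangle=0\quad(r<t).\tag{4.4}$$
Put $\tilde F:=\{(z-e,\gamma):(z,\gamma)\in F_t\}$ and $\tilde G:=\{(q-e',\beta):(q,\beta)\in G_t\}$.

*Step 1: the sets $F_t,\tilde F,G_t,\tilde G$ are compatible with all existing records.* For records of earlier rounds this follows from (O), because $|w/m|_{\mathcal A}\le1$, $|w|_{\mathcal B}\le1$ and $|\cdot|_{\mathcal B}\le\|\cdot\|$. For records of this round it follows from $F_t\subseteq F_r$, $G_t\subseteq G_r$ and (4.4).

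*Step 2: the pairs $(\tilde F,\tilde G)$, $(\tilde F,G_t)$ and $(F_t,\tilde G)$ are compatible.* For $x\in C_t$ we have $\|x-w/m\|\le\|x\|\le7$ and $\langle w,x-w/m\rangle\ge1$. Hence, for $x,p\in C_t$, each of the numbers
$$\langle\alpha-w,x-\tfrac wm\rangle+\langle p-\tfrac wm,u-w\rangle,\qquad\langle\alpha,x-\tfrac wm\rangle+\langle p,u-w\rangle,\qquad\langle\alpha-w,x\rangle+\langle p-\tfrac wm,u\rangle$$
is at most $7\|\alpha\|+7\|u\|-2$.

*Step 3: the answer.* Let $\varphi_0$ be the supremum of the recorded minorants and those in $\tilde G$. Let $\varphi_1$ be the supremum of these and those in $G_t$. Both functions are convex and Lipschitz. For $s\in[0,1]$, put $\varphi_s:=(1-s)\varphi_0+s\varphi_1$.

By Steps 1 and 2, each $\varphi_s$ reproduces the existing records, lies above $\tilde G$, and contains $\tilde F$ in its epigraph. Moreover, $\varphi_0$ contains $F_t$ in its epigraph, and $\varphi_1$ lies above $G_t$.

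Answering according to any $\varphi_s$ keeps the list consistent. Let $z(s)$ be that answer and $q(s)\in\partial\varphi_s(z(s))$ the recorded slope. Comparison with $\tilde G$ and $\tilde F$ shows the following.

- The new point is compatible with $G_t$ if $s=1$ or $\langle e',z(s)\rangle\le0$.
- The new minorant is compatible with $F_t$ if $s=0$ or $\langle e,q(s)\rangle\le0$.

If $\langle e',z(0)\rangle\le0$, take $s=0$. By (4.4), this covers the case $\tau=0$. For $\tau>0$, the identity $Me=(\eta/m)e'$ and (4.4) give
$$\langle e,q(s)\rangle=-\frac{\eta}{m\tau}\langle e',z(s)\rangle.$$
So if $\langle e',z(1)\rangle\ge0$, we take $s=1$. In the remaining case, the continuous function $s\mapsto\langle e',z(s)\rangle$ changes sign, and we take one of its zeros. ∎

After the round we change coordinates. Put $c:=3\xi_m$, so that $\|c\|=3$, $|c|_{\mathcal A}\le6$ and $\langle w_r,c\rangle=3$. Put $z^c:=(c,-\eta c)$ and $q^c:=(-\eta c,c)$. Then $Q(z^c)=9\eta$ and $\nabla Q(z^c)=-q^c$. Define $\varphi'$ by
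$$\varphi(z^c+\theta z')=-9\eta+\theta\langle q^c,z'\rangle+\theta^2\varphi'(z').$$
It follows that
$$(\varphi+Q)(z^c+\theta z')=\theta^2(\varphi'+Q)(z').\tag{4.5}$$
Points and minorants transform by
$$\begin{aligned}z&=z^c+\theta z',&\gamma&=-9\eta+\theta\langle q^c,z'\rangle+\theta^2\gamma',\\ q&=q^c+\theta q',&\beta&=-9\eta+\theta\langle z^c,q'\rangle+\theta^2\beta'.\end{aligned}$$
This preserves compatibility, and model calls to $\varphi$ correspond to model calls to $\varphi'$.

**Lemma 4.3.** *In the new coordinates, the list of all records is again $m$-open.*

*Proof.* Write $z_r=(x_r,u_r)$ and $q_r=(\alpha_r,p_r)$ for the records of this round, in the old coordinates. Adjoin $w_1,\dots,w_m$ to $\mathcal A$. Adjoin to $\mathcal B$ the unit vectors along $c$ and along the nonzero $x_r$ and $p_r$. Divide all vectors by $3$, and call the resulting families $\mathcal A'$ and $\mathcal B'$. They satisfy (4.2), since $(m+m+2m+1)/9\le m$.

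Let $|x'|_{\mathcal A'}\le8$ and $|u'|_{\mathcal B'}\le2$. In the old coordinates, the point $((x',u'),-1)$ becomes $((x,u),\gamma)$ with $x=c+\theta x'$ and $u=-\eta c+\theta u'$. We have $|x|_{\mathcal A}\le6+24\theta$ and $\langle w_r,x\rangle\ge3-24\theta$, so $x\in C_m$. Since $\eta\le\theta$, we also have
$$|u|_{\mathcal B}\le9\theta,\qquad|\langle p_r,u\rangle|\le9\theta\|p_r\|,\qquad\gamma\ge-9\theta-24\theta^2-18\theta-\theta^2\ge-28\theta.$$
By (O), this point is compatible with the minorants of earlier rounds.

For a minorant of this round, compatibility with $F_m$ gives
$$\langle\alpha_r,x\rangle+(\|p_r\|-7)_++1\le\beta_r.$$
As $\theta=1/100$, we have $9\theta\|p_r\|+28\theta\le(\|p_r\|-7)_++1$. Therefore $\langle\alpha_r,x\rangle+\langle p_r,u\rangle\le\gamma+\beta_r$.

This proves the first half of (O). The second half follows from the same computation with points and minorants exchanged, using $G_m$ and $x_r$ in place of $F_m$ and $p_r$. ∎

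### 4.3 Concatenation of Rounds

**Proposition 4.1.** *For every $\varepsilon\in(0,1/2]$,*
$$N_{\rm val}(\varepsilon)\ge\frac1{20}\sum_{i=0}^Im_i\log\frac{\lambda_i}{n\varepsilon}.$$

*Proof.* Put $\sigma^2:=\lambda_0/(100m_I)$ and $\Lambda_l:=\sigma^2\theta^{2l}$. Let $L\geq 0$ be the largest integer with $\Lambda_L>\varepsilon$. Let $i(l)$ be the largest $i\le I$ with $\Lambda_l\le\lambda_i/(100m_I)$. Since $i(l)$ is nondecreasing, Lemmas 4.2 and 4.3 allow us to play a round in $V_{i(l)}$ for each $l=0,\dots,L-1$. If the method stops early, we supply arbitrary further calls.

In the final coordinates, (O) allows us to append either of the records $(0,1;0,-1)$ and $(0,-1;0,1)$. This gives two convex functions $\varphi_\pm$ that reproduce all the answers. By (4.5), both functions $\varphi_\pm+Q$ are minimized at $z^\circ=\sum_{l<L}\theta^lz_l^c$, where $z^c_l$ is the point $z^c$ of round $l$. By (4.1), the saddle values are $\pm\Lambda_L$. No output is within $\varepsilon$ of both.

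Both pairs are admissible. Indeed, summing a geometric series within each $V_i\times V_i$ gives
$$2\sigma^2Q(z^\circ)\le\sum_i\frac{18\eta_i}{(1-\theta)^2}\cdot\frac{\lambda_i}{100m_I}\le\frac1{5m_I}\sum_im_i\le1.$$

The number of calls answered is
$$\sum_{l<L}m_{i(l)}\ge\frac12\sum_im_i\,\#\Big\{l:10^4\varepsilon<\Lambda_l\le\frac{\lambda_i}{100m_I}\Big\}.$$
The last cardinality is at least $\log_{10^4}\frac{\lambda_i}{10^{10}m_I\varepsilon}\ge\log_{10^4}\frac{\lambda_i}{n\varepsilon}$. ∎

## 5 Lower Bounds for Randomized Methods

We now use random instances that are fixed before the method starts. We rely on the following *locality* property. Suppose that two convex functions agree outside a closed set $B$, and that a call to one of them returns a point outside $B$. Then the other gives the same answer, because a local minimizer of a convex function is global.

**Lemma 5.1.** *Let $\zeta_1,\dots,\zeta_L$ and a fair coin be independent. For each $l$, let $\zeta_1,\dots,\zeta_l$ determine a pair $(g_l,h_l)$ and a closed subset $B_l$ of the disjoint union of $\mathcal H_1$ and $\mathcal H_2$, with $B_{l+1}\subseteq B_l$. Let all the variables together determine an admissible pair $(g,h)$. Assume the following.*

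1. *The pair $(g,h)$ agrees with $(g_l,h_l)$ outside $B_l$.*
2. *The two outcomes of the coin give saddle values more than $2\varepsilon$ apart.*
3. *Given $\zeta_1,\dots,\zeta_{l-1}$, every strategy making $m$ calls to $(g_l,h_l)$ receives a point of $B_l$ with probability at most $1/8$.*

*Then $N_{\rm rand}(\varepsilon)>mL/2$.*

*Proof.* Take a method with at most $mL/2$ calls and fix its random seed. Put $T_0:=1$. Let $T_l$ be the index of the first call returning a point of $B_l$, or $\infty$ if there is none. By locality, $T_{l-1}$ and the queries up to that time depend only on $\zeta_1,\dots,\zeta_{l-1}$. By (3) and locality, the event $\{T_{l-1}<\infty,\ T_l<T_{l-1}+m\}$ has probability at most $1/8$.

By Markov's inequality, with probability at least $3/4$ fewer than $L/2$ of these events occur. Then $T_L>mL/2$, so the output does not depend on the coin. The method therefore fails with probability at least $3/8>1/3$. ∎

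### 5.1 The Largest Singular Value

**Proposition 5.1.** *There is an absolute constant $c>0$ such that $N_{\rm rand}(\varepsilon)\ge c\log(s_1/\varepsilon)$ for all $\varepsilon\in(0,1/2]$.*

*Proof.* Restrict the domains of $g$ and $h$ to two lines on which the coupling is $\kappa xy$ with $\kappa\ge s_1/2$. Fix a smooth function $\vartheta$ that equals $1$ on $[-\frac12,\frac12]$ and vanishes outside $(-1,1)$. Let $\delta\le1/4$ be a small absolute constant.

We maintain $C^2$ functions $g_l,h_l$ with second derivatives at least $2\kappa\ge1$ and with saddle-point $(x_l,y_l)$. Their second derivatives equal $4\kappa$ on the intervals of radius $r_l:=(\delta/100)^l$ about $x_l$ and $y_l$, respectively. These two intervals form $B_l$. We start with $g_0(x)=2\kappa x^2$ and $h_0(y)=2\kappa y^2$.

Draw $(\xi,\xi')$ uniformly from $[-\delta,\delta]^2$. Add $-\kappa r_l^2(4\xi+\xi')\,t\vartheta(t)$ to $g_l$, where $t=(x-x_l)/r_l$. Add $\kappa r_l^2(\xi-4\xi')\,t\vartheta(t)$ to $h_l$, where $t=(y-y_l)/r_l$. For small $\delta$ the stated properties persist, and the optimality conditions give
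$$(x_{l+1},y_{l+1})=(x_l,y_l)+r_l(\xi,\xi').$$
All these points have norm at most $1$.

A call $(\bar x,\tau)$ to $g_{l+1}$ returns a point of $B_{l+1}$ only if
$$|\bar x-x_{l+1}+\tau\kappa y_{l+1}|\le(1+4\tau\kappa)r_{l+1}.$$
The conditional density of $x_{l+1}-\tau\kappa y_{l+1}$ is at most $1/(2\delta r_l\max\{1,\tau\kappa\})$. So this event has probability at most $1/20$. The same bound holds for $h_{l+1}$.

After $L$ steps, the coin decides whether $\delta\kappa r_L^2\,\vartheta((x-x_L)/r_L)$ is added to $g_L$. This changes the saddle value by $\delta\kappa r_L^2$. Lemma 5.1 with $m=1$ gives $N_{\rm rand}(\varepsilon)\ge c_1\log(s_1/\varepsilon)-C_1$, with absolute constants. Also $N_{\rm rand}(\varepsilon)\ge1$, since a constant can be added to $g$. These two bounds imply the claim. ∎

### 5.2 Random Projections

Let $m\ge1$ be an integer, $d:=2\cdot10^5m$ and $\kappa:=1000d$. Let $\Pi$ be a fixed orthogonal projection of rank $d$ in $\mathbf R^{2d}$. Let $P$ be a uniformly random orthogonal projection of rank $r\in\{d-1,d+2\}$. Let $b$ be independent of $P$ and uniform on the sphere of radius $\sqrt{2d}$. Put
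$$A:=2\operatorname{Id}+\kappa^2(P+\Pi),\qquad\Phi(z):=\tfrac12\|z\|_A^2-\langle b,z\rangle,\qquad\Phi^*:=\min\Phi=-\tfrac12\langle b,A^{-1}b\rangle.$$

**Lemma 5.2.** *The following hold.*

1. *Suppose that a strategy sees $b$ and makes $2m$ adaptive products with $P$. The laws of its transcript for the two ranks have total variation distance at most $0.02$.*
2. *If $r=d+2$, then $\Pr(\Phi^*\le-1/2500)\le0.01$.*
3. *If $r=d-1$, then $\Pr(\Phi^*>-1/1600)\le0.04$.*
4. *For both ranks, $\Pr(\Phi^*<-100)\le0.01$.*

*Proof.* (1): We may assume that each query $v$ is a unit vector orthogonal to the span $E$ of the earlier queries and answers. Inductively, after $t$ products, $E$ is $P$-invariant of dimension $2t$, and $P$ is conditionally uniform of rank $r-t$ on $E^\perp$. Indeed, by rotational invariance,
$$Pv=\xi v+\sqrt{\xi(1-\xi)}\,v',\qquad\xi\sim\operatorname{Beta}\Big(\frac{r-t}2,\frac{2d-r-t}2\Big),$$
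where $v'$ is an independent uniform unit vector orthogonal to $E$ and $v$. The plane spanned by $v,v'$ is $P$-invariant, $P$ has rank one on it, and the conditional law on the new complement is again rotation invariant.

Only the law of $\xi$ depends on $r$. The two Beta laws belong to a one-parameter exponential family, and their parameters differ by $3/2$. Between them, all Beta parameters are at least $d/8$. The trigamma function is at most $2/x$ for $x\ge1$, so the log-partition function has second derivative at most $32/d$. Each product therefore contributes Kullback-Leibler divergence at most $36/d$. By the chain rule and Pinsker's inequality, the distance is at most $\sqrt{36m/d}<0.02$.

(2): Let $P_X$ be the compression of $P$ to $X:=\ker\Pi$. For $z=x+u$ with $x\in X$ and $u\in X^\perp$, we have $\|Px\|^2+\|u\|^2\le3\langle z,(P+\Pi)z\rangle$. Hence $\operatorname{tr}(P+\Pi)^{-1}\le3(d+\operatorname{tr}P_X^{-1})$.

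To compute the mean, we may fix $P$ and let $X$ be the range of a Gaussian matrix. Then $\operatorname{tr}P_X^{-1}=\operatorname{tr}\big(Y_1^{-1}(Y_1+Y_2)\big)$, where $Y_1,Y_2$ are independent $d\times d$ Wishart matrices with $d+2$ and $d-2$ degrees of freedom. Since $\mathbf EY_1^{-1}=\operatorname{Id}$ and $\mathbf EY_2=(d-2)\operatorname{Id}$, we obtain
$$\mathbf E(-2\Phi^*)=\mathbf E\operatorname{tr}A^{-1}\le3d^2/\kappa^2=3\cdot10^{-6}.$$
Now apply Markov's inequality.

(3): There is a unit vector $e\in\ker P\cap\ker\Pi$, independent of $b$. Then $\Phi^*\le-\langle b,e\rangle^2/4$. The density of $\langle b,e\rangle$ is at most $1/\sqrt{2\pi}$, so $\Pr(|\langle b,e\rangle|<1/20)\le0.04$.

(4): Couple the two projections so that their ranges are nested. The two matrices $A^{-1}$ then differ by a matrix of rank at most $3$ and norm at most $1/2$. Hence $\mathbf E(-\Phi^*)\le1$ for both ranks. ∎

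**Proposition 5.2.** *There is an absolute constant $c>0$ such that, for $n\ge10^9$ and $\varepsilon\le10^{-7}$,*
$$N_{\rm rand}(\varepsilon)\ge c\,n\Big(1+\frac{\log(1/\varepsilon)}{\log n}\Big).$$

*Proof.* Take $m:=\lfloor n/10^9\rfloor$, so that $\kappa<n\le s_{8d}$. As in Section 4.1, Lemma 2.4 gives a copy of $\mathbf R^{2d}$ in $\mathcal H_1$ and a fixed $h$ with the following property. If $g=\phi+\frac12\|\cdot\|^2$ on this subspace and $g=+\infty$ elsewhere, then
$$\max_yf(z,y)=\phi(z)+\tfrac12\|z\|^2+\tfrac{\kappa^2}2\|\Pi z\|^2,\tag{5.1}$$
and the maximizer has norm $\kappa\|\Pi z\|$. Calls to $g$ reduce to calls to $\phi$. For $\sigma>0$, put
$$\chi_\sigma(z):=\tfrac12\|z\|^2+\tfrac{\kappa^2}2\|Pz\|^2-\sigma\langle b,z\rangle .$$

*Step 1: $N_{\rm rand}(\varepsilon)>m$.* By scaling, we may take $R^2=200$ in this step. Let $\phi=\chi_1$. Then $f^*=\Phi^*$, the squared norm of the saddle-point is at most $-2\Phi^*$, and each call can be answered from $b$ and one product with $P$.

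Suppose that $m$ calls suffice, and compare the output with $-1/2000$. By Lemma 5.2(2)–(4), this identifies the rank with probability at least $2/3-0.05$ in each case. That contradicts Lemma 5.2(1).

*Step 2: nested instances.* We maintain a convex function $\phi_l$ and a closed ball $B_l$ of radius $r_l$ about the minimizer of (5.1). On $B_l$, the function $\phi_l$ is quadratic with Hessian between $\operatorname{Id}$ and $2\kappa^2\operatorname{Id}$. We start with $\phi_0=\frac12\|\cdot\|^2$ and $r_0=1$.

Move the origin to the center of $B_l$, and subtract from $\phi_l$ its tangent plane there. Up to a constant, (5.1) keeps its form. Put $\beta:=r_l/2$, $\rho:=\beta/(100\kappa^2)$ and $\sigma:=\rho/\kappa$. Draw a new pair $(P,b)$ with $r=d-1$, and set
$$\phi_{l+1}(z):=\begin{cases}\max\{\beta\|z\|,\ \chi_\sigma(z)+2\beta\rho\},&\|z\|\le4\rho,\\ \max\{\beta\|z\|,\ \phi_l(z)\},&\|z\|>4\rho.\end{cases}$$
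For $\|z\|\le5\rho$ we have $|\chi_\sigma(z)|\le0.3\beta\rho$ and $\phi_l(z)\le\beta\|z\|$. Hence both formulas equal $\beta\|z\|$ for $3\rho\le\|z\|\le5\rho$, and $\phi_{l+1}$ is convex. Outside $B_l$, convexity gives $\phi_l\ge\beta\|\cdot\|$, so $\phi_{l+1}=\phi_l$ there.

For $\|z\|\le\rho$ we have $\phi_{l+1}=\chi_\sigma+2\beta\rho$. The new minimizer is therefore $\sigma A^{-1}b$, which has norm at most $\rho/2$. Let $B_{l+1}$ be the ball about it of radius
$$r_{l+1}:=\frac{\sigma}{100\kappa}=\frac{r_l}{2\cdot10^4\kappa^4}.$$

After $L$ steps, in the coordinates centered at $B_L$, the coin decides whether $\phi_L$ is replaced by $\max\{\phi_L,r_L^2/2\}$. This changes the saddle value by $r_L^2/2$. In the original coordinates all minimizers have norm at most $1/(200\kappa^2)$, so all pairs are admissible.

*Step 3: condition (3) of Lemma 5.1.* A call $(\bar z,\tau)$ to $\phi_{l+1}$ can be answered from $b$, $Pb$ and $P\bar z$, as follows. First answer it for the known function $\max\{\beta\|\cdot\|,\phi_l\}$. If the result has norm greater than $3\rho$, it is correct by locality.

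Otherwise the correct answer also has norm at most $3\rho$. Let $E$ be the span of $b,Pb,\bar z,P\bar z$. The reflection in $E$ commutes with $P$, so it preserves the proximal objective on the ball of radius $3\rho$. By uniqueness the answer lies in $E$, where $P$ is known.

Thus $m$ calls can be simulated by $m+1\le2m$ products, and the simulation also determines $\Phi(z/\sigma)$ for each answer $z$ of norm at most $3\rho$. Since $\|A\|\le4\kappa^2$, an answer in $B_{l+1}$ satisfies $\Phi(z/\sigma)\le\Phi^*+1/5000$. If $\Phi^*\le-1/1600$, such an answer exhibits a value of $\Phi$ below $-1/2500$.

When the same simulation is run with $r=d+2$, it exhibits such a value with probability at most $0.01$. By Lemma 5.2, the probability of an answer in $B_{l+1}$ is therefore at most $0.04+0.02+0.01<1/8$.

Lemma 5.1 now applies whenever $r_L^2>4\varepsilon$. It gives
$$N_{\rm rand}(\varepsilon)\ge c_1m\,\frac{\log(1/\varepsilon)}{\log n}-C_1m$$
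with absolute constants. Together with Step 1, this proves the claim. ∎

## 6 Optimal Rates of Convergence

**Theorem 6.1.** *There are absolute constants $c,C>0$ such that the following hold for all $K,\mu,\nu,R$ as in Assumption 1.1.*

1. *For every $\varepsilon\in(0,1/2]$, both $N_{\rm val}(\varepsilon)$ and $N_{\rm gap}(\varepsilon)$ lie between*
$$c\sum_{j=1}^n\log\frac{s_j}{n\varepsilon}\qquad\text{and}\qquad C\sum_{j=1}^n\log\frac{s_j}{n\varepsilon}.$$
2. *For every $\varepsilon\in(0,10^{-7}]$, we have $N_{\rm rand}(\varepsilon)\ge c\,n\big(1+\log(1/\varepsilon)/\log(2n)\big)$.*

*Proof.* (1): The upper bounds are Corollary 3.1. For the lower bounds, put $t_j:=\log(s_j/(n\varepsilon))$ for $j\le n$. These numbers are positive and nonincreasing.

Proposition 5.1 bounds $N_{\rm val}(\varepsilon)$ from below by a multiple of $t_1$. This suffices if $n<10^{10}$. Otherwise, in the notation of Section 4,
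$$\sum_{j\le n}t_j\le100t_1+\sum_{i<I}100m_i\,t_{100m_i}+n\,t_{100m_I}\le100t_1+2\cdot10^{10}\sum_{i\le I}m_i\,t_{100m_i}.$$
Propositions 4.1 and 5.1 then give the lower bound for $N_{\rm val}$.

By (2.1), $N_{\rm val}(\varepsilon)\le N_{\rm gap}(\varepsilon)+2$. Also $N_{\rm gap}(\varepsilon)\ge1$, because $g$ may be the indicator function of an unknown point. Hence $N_{\rm gap}(\varepsilon)\ge N_{\rm val}(\varepsilon)/3$.

(2): Use Proposition 5.1 if $n<10^9$, and Proposition 5.2 otherwise. ∎

**Corollary 6.1.** *Let $N_{\rm dist}(\varepsilon)$ be the number of calls that a deterministic method needs to guarantee $\mu\|x-x^*\|^2+\nu\|y-y^*\|^2\le\varepsilon R^2$. With the constants of Theorem 6.1,*
$$c\,n\le\liminf_{\varepsilon\downarrow0}\frac{N_{\rm dist}(\varepsilon)}{\log(1/\varepsilon)}\le\limsup_{\varepsilon\downarrow0}\frac{N_{\rm dist}(\varepsilon)}{\log(1/\varepsilon)}\le C\,n.$$

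*Proof.* By (2.1), $N_{\rm dist}(\varepsilon)\le N_{\rm gap}(\varepsilon/2)$. Conversely, given a point with the stated accuracy, move the origin to it. This adds known linear terms to $g$ and $h$ and replaces $R^2$ by $\varepsilon R^2$. Hence $N_{\rm gap}(\varepsilon)\le N_{\rm dist}(\varepsilon)+N_{\rm gap}(1/2)$. Now apply Theorem 6.1(1). ∎

**Corollary 6.2.** *Suppose that $s_j(K)\asymp j^{-p}$ for some $p\ge0$. The following hold, with constants depending only on $p$ and on the constants in this relation.*

1. *Under Assumption 1.1, $N_{\rm val}(\varepsilon)\asymp\big(\|K\|/\sqrt{\mu\nu}\big)^{1/(1+p)}\log(1/\varepsilon)$ for $\varepsilon\in(0,1/2]$.*
2. *Consider all convex $g,h$ for which $f$ has a saddle-point of norm at most $R$. For all sufficiently small $\varepsilon$, computing $f^*$ within $\varepsilon R^2$ takes $\Theta(\varepsilon^{-1/(1+p)})$ calls, for deterministic and for randomized methods.*

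*Proof.* (1): Since $s_j\asymp s_1j^{-p}$, we have $n\asymp s_1^{1/(1+p)}$ and $D\le\sum_{j\le n}\big(O(1)+p\log(n/j)\big)=O(n)$. Apply Theorem 6.1(1).

(2): For the upper bound, add $\frac\varepsilon2\|\cdot\|^2$ to $g$ and to $h$. A call to a new function costs one call to the old one. The saddle value moves by at most $\varepsilon R^2/2$. By monotonicity, the new saddle-point $z_\varepsilon$ satisfies $\langle z_\varepsilon,z_\varepsilon-z^*\rangle\le0$, so $\|z_\varepsilon\|\le R$. Apply (1) with $\mu=\nu=\varepsilon$, squared radius $\varepsilon R^2$ and relative accuracy $1/2$.

For the lower bound, restrict to the pairs that are admissible with $\mu=\nu=10^7\varepsilon$ and squared radius $10^7\varepsilon R^2$. Apply Theorem 6.1(2) with relative accuracy $10^{-7}$. ∎

For example, the integration operator on $L^2[0,1]$ has $p=1$. For this coupling, the optimal number of calls per digit of accuracy is of order $(\|K\|/\sqrt{\mu\nu})^{1/2}$, the square root of the bound in [3, 12].
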